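# FedCIF: Near-Optimal Client Participation in Full Importance Feedback for Convex Federated Submodel Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client that trains a submodel receives no gradient information about the components left out of it. FedESO supplies this information in occasional full-feedback rounds, but its analysis does not say how many such rounds are needed or how many clients must join them. We answer both questions, up to logarithmic factors, for convex losses and a common output mask, when training on a fixed mask is exact and free. Suppose that $N$ clients have losses that are $L$-smooth in the $\ell_1$ norm, and that their average has a minimizer of $\ell_1$ norm at most $R$. Put $\kappa=LR^2/\varepsilon$. With $m$ clients per full-feedback round, our algorithm FedCIF reaches error $\varepsilon$ in

$$\tilde O\Big(\kappa^{1/3}+\frac{N+N^{2/3}\kappa^{1/3}}{m}\Big)$$

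expected full-feedback rounds. Each participating client returns one full gradient, possibly averaged over several submodels. We prove a matching lower bound for randomized learners on least squares, provided that the full model is polynomially larger than both $\kappa$ and the number of components ever activated. In this regime, for $N\le\kappa$, the critical cohort size is $N^{2/3}$ up to logarithmic factors. Smaller cohorts require more rounds, and calling all $N$ clients in every full-feedback round wastes a factor $N^{1/3}$ in full-model calls.

## 1 INTRODUCTION

In federated learning, a server trains a model on data that remain with its clients (McMahan et al., 2017). Clients that cannot afford the whole model train submodels instead. These may be fixed in advance (Diao et al., 2020), rotated (Alam et al., 2022), or selected by weight magnitude (Wu et al., 2024). The quality of the deployed submodel then depends on which components are selected as well as on how they are trained.

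FedESO (Anonymous, 2026) selects components by first-order importance. Its authors observe that a client can measure this signal only on the components it executes. They therefore insert rounds in which clients receive the full model and score every component. A geometric schedule limits these rounds to $O(\log T)$ out of $T$, and in the reported experiments all clients take part. The accompanying theorem bounds the gradient of the objective induced by the chosen masks. That guarantee also holds for a mask that never changes, so it does not measure what full feedback achieves.

We ask how much full feedback is needed to find a good submodel. There are two costs: the number of full-feedback *rounds*, and the number of *calls*, meaning the occasions on which some client processes the full model. Reducing participation is difficult when clients hold different data. A useful component may have a small average importance that is concealed by large differences between clients.

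We propose *FedCIF* (Cohort Importance Feedback), which nearly minimizes both costs at once for smooth convex losses when training on a fixed mask is exact and free. It maintains two importance scores. Small random cohorts update a fast score, which removes large gradient coordinates. Infrequent sweeps over all clients update a slow score, which finds components whose importance is small but persistent.

We also show that this cannot be improved, beyond logarithmic factors, for large models. We construct a least-squares problem whose useful components must be found in sequence. Each is hidden among decoys whose contributions cancel across clients, and finding it takes more than $N/2$ calls.

The paper makes three contributions, all in the convex model of Section 2.1. **Cohort feedback.** FedCIF needs $\tilde O(N+N^{2/3}\kappa^{1/3})$ calls and a mask of $O(\kappa+\log^2 d)$ of the $d$ components, in expectation, with no bound on data heterogeneity. The best earlier call bound that we know is $\tilde O(N+\sqrt{N\kappa})$, and it uses dense iterates (Allen-Zhu, 2018). **A matching lower bound.** For polynomially large $d$, the number of rounds is optimal up to logarithmic factors at every cohort size. **Consequences for scheduled feedback.** In that regime, full participation costs an extra factor $N^{1/3}$ in calls when $N\le\kappa$, up to logarithms, and a geometric schedule leaves worst-case error $\Omega(LR^2/\log^3T)$.

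## 2 BACKGROUND AND MOTIVATION

### 2.1 PROBLEM FORMULATION

The model has $d\ge3$ components, each with one trainable coefficient. A mask is a set $S\subseteq[d]$. Client $i$ has loss $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_iF_i$. The learner must output a mask and a vector $w$ supported on it with $F(w)-\min F\le\varepsilon$. This is the FedESO objective with a common deployed mask. Masks may differ between clients during training.

**Assumption 1 (Convexity and smoothness).** Each $F_i$ is convex and differentiable, and $\|\nabla F_i(w)-\nabla F_i(w')\|_\infty\le L\|w-w'\|_1$.

**Assumption 2 (Minimizers).** $F$ has a minimizer $w^\star$ with $\|w^\star\|_1\le R$, and attains its minimum on every coordinate subspace.

Euclidean $L$-smoothness implies the inequality in Assumption 1. The learner knows $L$ and $R$. Throughout, $\kappa=LR^2/\varepsilon\ge4$ and $\ell=\ln(2d)$. The notation $\tilde O$ hides powers of $\ell$ and $\log\kappa$.

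A request names a client $i$ and a mask $S$. It has one of two types.

- An **ordinary request** at a point $w$ supported on $S$ returns $F_i(w)$ and $\partial_jF_i(w)$ for $j\in S$. These requests are free. We idealize ordinary training as finding an exact minimizer $w_S$ of $F$ among vectors supported on $S$.
- A **call** supplies a finite list of points supported on $S$. It returns one vector in $\mathbb R^d$, the average of $\nabla F_i$ over the list.

A **full-feedback round** consists of at most $m\le N$ calls, all chosen before any is answered. A component is **activated** if it belongs to the mask of some request or to the output mask.

FedESO's importance signal is a partial derivative multiplied by the stored weight, so a one-point call determines it. For least squares, every call equals a one-point call at the average point. More generally, suppose $F_i(w)=\varphi_i(A_iw)$, as for logistic regression on fixed features. The client can average $\nabla\varphi_i(A_iw)$ using only the columns in $S$, and then multiply by $A_i^\top$ once. A call then costs one pass through the full model.

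### 2.2 MOTIVATION

The direct approach computes $\nabla F(w_S)$, adds its largest coordinate to $S$, and retrains. This fully corrective greedy method uses $O(\kappa)$ components and $O(N\kappa)$ calls (Shalev-Shwartz et al., 2010). Its mask size has the right order: if $F(w)=\frac12\|w-u\|_2^2$ and $u$ is a uniform probability vector on $2k$ coordinates, every $k$-sparse vector has error at least $1/(8k)$. Frank–Wolfe with uniformly subsampled coordinates has cheaper steps, but its guarantee slows by the same factor (Kerdreux et al., 2018).

Acceleration reduces the calls to $\tilde O(N\sqrt\kappa)$ (Nesterov, 2005). Adding variance reduction gives $\tilde O(N+\sqrt{N\kappa})$ (Allen-Zhu, 2018), which is essentially optimal in the Euclidean model where every gradient is charged (Woodworth and Srebro, 2016). Neither method exploits cheap training on a mask.

The closest precedent for exploiting cheap work is in minimizing a maximum of Lipschitz convex functions. Carmon et al. (2021) and Asi et al. (2021) combine sampled steps with $\tilde O(\varepsilon^{-2/3})$ full passes, and the former prove a matching lower bound. With $\kappa=\varepsilon^{-2}$, this is the cube-root exponent that appears here. Our focus is the dependence on $N$ and $m$, which arises because every coordinate of the full gradient is itself an average over clients.

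## 3 FEDCIF: COHORT IMPORTANCE FEEDBACK

**Overview.** FedCIF only adds components to its mask. It samples them using multiplicative weights (Freund and Schapire, 1997), following the sample-and-reweight strategy of Clarkson (1995) and its approximate version by Assadi (2024). A large gradient coordinate gives direct progress, and the absence of one permits a larger score update. This is the width-reduction principle of Christiano et al. (2011), which we apply at two time scales. The cohort estimates use the control variates of Johnson and Zhang (2013).

### 3.1 GROWING THE SUBMODEL

Rescale so that $L=R=1$ and $\varepsilon=1/\kappa$. Start with $S=\emptyset$, whose error is at most $\Delta=1/2$ by smoothness. An *attempt* enlarges $S$ and tries to certify that its error is at most $\Delta/2$. Repeat attempts until one succeeds, then halve $\Delta$. Output $w_S$ once $\Delta\le\varepsilon$.

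An attempt uses the parameters

$$n=\big\lceil\min\{N,1/\Delta\}^{1/3}\big\rceil,\qquad b=\lceil48\ell\rceil n^2,\qquad E=\Big\lceil\frac{400\,\ell^{4/3}}{n\Delta^{1/3}}\Big\rceil,$$

$$\eta=\frac1{20}\sqrt{\frac{En}{\Delta}},\qquad G=\frac{E\Delta}{8\ell},\qquad\theta=\frac{2^{14}}{\Delta En}.\tag{1}$$

It initializes slow scores $s=0\in\mathbb R^d$ and a counter $Z=0$, and runs $E$ epochs. Absolute values and squares of vectors are taken coordinatewise.

### 3.2 FAST SCORES FROM CLIENT COHORTS

An epoch begins by calling every client at the *anchor* $w^\circ=w_S$. It sets $\pi_j\propto\exp(s_j/G)$ and initializes fast scores $y=0\in\mathbb R^d$. It then performs $n$ steps. Step $t$ is as follows.

1. **Sample components.** Set $q_j\propto\cosh(\eta y_j)$. Draw a geometric variable $\tau\in\{0,1,\dots\}$ with mean $\theta$. Add $\tau$ independent samples from $(\pi+q)/2$ to $S$, and train to obtain $w_t=w_S$.
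2. **Call a cohort.** Form two independent copies $\tilde g_t$ and $\hat g_t$ of
$$\nabla F(w^\circ)+\frac1b\sum_{r=1}^b\big(\nabla F_{i_r}(w_t)-\nabla F_{i_r}(w^\circ)\big),\tag{2}$$
where the clients $i_r$ are independent and uniform.
3. **Update the fast scores.** If $\|\tilde g_t\|_\infty\le1/(2\eta)$, mark the step as *kept* and set $y\leftarrow y+\hat g_t$.
4. **Add a greedy component.** Add to $S$ a coordinate maximizing $|\tilde g_t|$.

Using separate estimates for the test and the update keeps the update unbiased.

### 3.3 SLOW SCORES AND STOPPING

At the end of epoch $e$, let $\alpha_e$ be the fraction of its steps that were kept. One call to each client gives the exact vector

$$h_e=\frac1n\sum_{t\text{ kept in epoch }e}\nabla F(w_t).\tag{3}$$

If $\|h_e\|_\infty\le G$, *accept* the epoch and set $s\leftarrow s+|h_e|$ and $Z\leftarrow Z+\alpha_e$. After $E$ epochs, the attempt succeeds if

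$$Z>0\qquad\text{and}\qquad\|s\|_\infty\le Z\Delta/2.\tag{4}$$

**Origin of the exponents.** The following informal calculation ignores logarithms and takes $N\le1/\Delta$. A typical epoch lowers the loss by at most about $\delta=\Delta/E$, so greedy additions keep most gradients below $\sqrt{\delta/n}$. The fast scores make their average smaller by another factor $n$, provided that cohorts have size $n^2$. With $n^3\approx N$, this gives $G\approx\sqrt{\delta/N}$ at a cost of about $N$ calls. The slow scores need $E\approx G/\Delta$ epochs, so $E\approx(N\Delta)^{-1/3}$.

## 4 CONVERGENCE ANALYSIS AND LOWER BOUND

We now bound the number of full-feedback rounds from both sides in the model of Section 2.1. The proofs are in the Appendix.

**Theorem 1 (Convergence with cohort feedback).** Under Assumptions 1 and 2, for every $1\le m\le N$, FedCIF terminates almost surely with error at most $\varepsilon$. It activates $O(\kappa+\ell^2)$ components in expectation. Its expected number of full-feedback rounds is

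$$O\left(\ell^{7/3}\left[\kappa^{1/3}+\frac{N\log\kappa+N^{2/3}\kappa^{1/3}}{m}\right]\right).\tag{5}$$

By Markov's inequality, stopping when either resource would exceed eight times its expectation bound gives fixed budgets and success probability at least $3/4$.

**Theorem 2 (Lower bound).** There is a universal constant $c>0$ with the following property. Let $1\le m\le N$, $K\ge1$, and $d\ge K^3\kappa^{10}$. Suppose a randomized learner activates at most $K$ components and uses at most $B$ full-feedback rounds. If it attains error at most $\varepsilon$ with probability at least $1/2$ on every least-squares instance satisfying Assumptions 1 and 2, then

$$B\ge c\left[\kappa^{1/3}+\frac{N+N^{2/3}\kappa^{1/3}}{m}\right].\tag{6}$$

Its worst-case number of calls is also at least $c(N+N^{2/3}\kappa^{1/3})$.

The learner may choose clients, masks and feedback times adaptively. We have not optimized the condition on $d$, but some such condition is necessary. A learner that may activate every component can assemble a full gradient from ordinary requests.

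Both theorems apply when $K\ge C(\kappa+\ell^2)$ for a sufficiently large constant $C$ and $d\ge K^3\kappa^{10}$. This includes dimensions polynomial in $\kappa$.

**Corollary 1 (Critical cohort size).** In this common regime, let $N\le\kappa$. With $m=\lceil N^{2/3}\rceil$, FedCIF uses $\tilde O(\kappa^{1/3})$ rounds and $\tilde O(N^{2/3}\kappa^{1/3})$ calls, and both counts are optimal up to logarithmic factors. Any learner as in Theorem 2 that uses $\tilde O(\kappa^{1/3})$ rounds needs $m=\tilde\Omega(N^{2/3})$. Any such learner that calls all clients in every full-feedback round needs $\Omega(N\kappa^{1/3})$ calls.

These claims follow by substitution in Eqs. 5 and 6.

## 5 COMPARISON WITH EXISTING METHODS

Table 1 compares the bounds for $N\le\kappa$. FedCIF improves on accelerated variance reduction by a factor $(\kappa/N)^{1/6}$, up to logarithms. The comparison concerns full-model calls only, since FedCIF also relies on ordinary training.

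Table 1: Full-model calls for $N\le\kappa$, omitting constants and logarithms. The lower bounds assume the conditions of Theorem 2.

| Method | Calls | Iterates |
|---|---|---|
| Fully corrective greedy | $N\kappa$ | sparse |
| Accelerated gradient | $N\kappa^{1/2}$ | dense |
| Accelerated variance reduction | $N^{1/2}\kappa^{1/2}$ | dense |
| Lower bound with full participation | $N\kappa^{1/3}$ | sparse |
| **FedCIF, and lower bound with any participation** | $N^{2/3}\kappa^{1/3}$ | sparse |

**Geometric schedules.** A method that uses nested masks of size at most $k$ in each of $T$ communication rounds activates at most $K=k(T+1)$ components. With fixed schedule parameters, FedESO has $B=O(\log T)$. Apply Theorem 2 with $\kappa$ a sufficiently large multiple of $(B+1)^3$. For $d$ polynomially large in $kT$, some least-squares instance then leaves error $\Omega(LR^2/\log^3T)$ with probability greater than $1/2$. This holds for every score rule and even with exact training on each mask. It is compatible with FedESO's theorem, which concerns stationarity on the selected masks.

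## 6 CONCLUSION

For convex submodel learning with free exact training on a mask and a polynomially larger full model, we determined the number of full-feedback rounds at every cohort size, up to logarithmic factors. When $N\le\kappa$, about $N^{2/3}$ clients per round do as well as all $N$. The upper bound does not cover nonconvex networks, minibatch noise within a client, or weights shared across several deployed capacities. The lower bound does not cover submodels that are a fixed fraction of the full model, as in FedESO's experiments.

## REFERENCES

S. Alam, L. Liu, M. Yan, and M. Zhang. FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction. *NeurIPS*, 2022.

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 18, 2018.

Anonymous. FedESO: Exploration-to-stabilization optimization for model-heterogeneous federated learning. Submitted to ICLR 2027, 2026.

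H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.

S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *SOSA*, 2024.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.

P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

E. Diao, J. Ding, and V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. arXiv:2010.01264, 2020.

L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2), 2010.

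Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55(1), 1997.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

T. Kerdreux, F. Pedregosa, and A. d'Aspremont. Frank-Wolfe with subsampling oracle. arXiv:1803.07348, 2018.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6), 2010.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

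F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, and J. Gao. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. *NeurIPS*, 2024.

## A APPENDIX: PROOF OF THEOREM 1

Take $L=R=1$. Write $f(S)=F(w_S)$, $g_S=\nabla F(w_S)$, $g_t=\nabla F(w_t)$, and $F^\star=F(w^\star)$. We use Nemirovski's inequality (Dümbgen et al., 2010): independent mean-zero random vectors $X_r\in\mathbb R^d$, with $d\ge3$, satisfy

$$\mathbb E\Big\|\sum_rX_r\Big\|_\infty^2\le2e\ln d\,\sum_r\mathbb E\|X_r\|_\infty^2.\tag{7}$$

### A.1 Trained Masks

**Lemma 1.** For $S\subseteq S'$ and $j\in[d]$,

$$f(S)-f(S\cup\{j\})\ge g_{S,j}^2/2,\tag{8}$$

$$f(S)-F^\star\le-\langle g_S,w^\star\rangle,\tag{9}$$

$$\frac1N\sum_i\|\nabla F_i(w_S)-\nabla F_i(w_{S'})\|_\infty^2\le2\big(f(S)-f(S')\big).\tag{10}$$

*Proof.* Moving from $w_S$ by $-g_{S,j}$ in coordinate $j$ gives Eq. 8. The vector $g_S$ vanishes on $S$, so $\langle g_S,w_S\rangle=0$ and convexity gives Eq. 9.

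The convex function $\phi_i=F_i-\langle\nabla F_i(w_{S'}),\cdot\rangle$ is minimized at $w_{S'}$. A step from $w_S$ along its largest gradient coordinate therefore shows that $\frac12\|\nabla\phi_i(w_S)\|_\infty^2\le\phi_i(w_S)-\phi_i(w_{S'})$. Average over $i$ and use $\langle g_{S'},w_S-w_{S'}\rangle=0$ to obtain Eq. 10. □

Fix an attempt and condition on its starting mask, whose error is at most $\Delta$. Let $\delta_e$ be the decrease of $f$ during epoch $e$. Then $\sum_e\delta_e\le\Delta$. For quantities indexed by the $En$ steps, define

$$\mathrm{Av}[X_t]=\frac1{En}\sum_t\mathbb EX_t.$$

### A.2 Sampling Clients and Components

Condition on the history before the cohort of a step in epoch $e$ is drawn. By Eq. 10, a summand in Eq. 2 has second moment in $\ell_\infty$ at most twice the decrease of $f$ since the anchor. Centering multiplies this bound by at most four. Since $2e\ln d\le6\ell$, Eq. 7 gives

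$$\mathbb E\|\hat g_t-g_t\|_\infty^2\le\frac{48\ell}{b}\,\mathbb E\delta_e\le\frac{\mathbb E\delta_e}{n^2}.$$

The same holds for $\tilde g_t$. Hence

$$\mathrm{Av}\big[\|\hat g_t-g_t\|_\infty^2\big],\ \ \mathrm{Av}\big[\|\tilde g_t-g_t\|_\infty^2\big]\ \le\ \frac{\Delta}{En^2}.\tag{11}$$

Let $\pi_t$ and $q_t$ be the distributions used in step $t$. Condition on the history before that step. Imagine an infinite sequence of component samples, independent of $\tau$, and let $S^r$ be the mask after $r$ of them. Put $X_r=\langle\pi_t+q_t,g_{S^r}^2\rangle$. By Eq. 8, $\mathbb EX_r\le4\,\mathbb E[f(S^r)-f(S^{r+1})]$. The geometric distribution satisfies $\Pr(\tau>r)=\theta\Pr(\tau=r)$, so

$$\theta\,\mathbb EX_\tau=\mathbb E\sum_{r<\tau}X_r\le4\,\mathbb E\big[f(S^0)-f(S^\tau)\big].$$

Summing over steps gives $\mathrm{Av}[\langle\pi_t+q_t,g_t^2\rangle]\le4\Delta/(\theta En)=(\Delta/64)^2$. By Cauchy–Schwarz,

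$$\mathrm{Av}\big[\langle\pi_t,|g_t|\rangle\big],\ \ \mathrm{Av}\big[\langle q_t,|g_t|\rangle\big]\ \le\ \Delta/64.\tag{12}$$

Let $j_t$ be the greedy component. Then $\|\tilde g_t\|_\infty^2\le2g_{t,j_t}^2+2\|\tilde g_t-g_t\|_\infty^2$, and $\sum_tg_{t,j_t}^2\le2\Delta$ by Eq. 8. With Eq. 11, this gives $\mathrm{Av}[\|\tilde g_t\|_\infty^2]\le6\Delta/(En)$. Markov's inequality bounds the expected fraction of steps that are not kept:

$$\frac1E\sum_e\mathbb E(1-\alpha_e)\le4\eta^2\cdot\frac{6\Delta}{En}=\frac{24}{400}<\frac1{16}.\tag{13}$$

### A.3 Fast Scores Control the Averaged Gradient

Define $\Psi(y)=\eta^{-1}\ln\sum_j2\cosh(\eta y_j)$. Then $\Psi(0)=\ell/\eta$ and $\Psi(y)\ge\|y\|_\infty$. Its second derivative in direction $\xi$ is $\eta$ times the variance of a variable with values in $\{\pm\xi_j\}$. Thus every mean-zero random vector $\xi$ satisfies

$$\mathbb E\Psi(y+\xi)\le\Psi(y)+\frac\eta2\,\mathbb E\|\xi\|_\infty^2.\tag{14}$$

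Consider a kept step with current fast scores $y$. Since $\cosh(x+z)\le e^{|z|}\cosh x$,

$$\Psi(y+g_t)-\Psi(y)\le\eta^{-1}\ln\sum_jq_{t,j}\exp(\eta|g_{t,j}|).$$

If $\eta\|g_t\|_\infty\le1$, the right side is at most $2\langle q_t,|g_t|\rangle$, because $\exp(x)\le1+2x$ on $[0,1]$. Otherwise it is at most $\|g_t\|_\infty\le\eta\|g_t\|_\infty^2$, and the test for keeping the step implies $\|g_t\|_\infty\le2\|\tilde g_t-g_t\|_\infty$. In both cases,

$$\Psi(y+g_t)-\Psi(y)\le2\langle q_t,|g_t|\rangle+4\eta\|\tilde g_t-g_t\|_\infty^2.\tag{15}$$

The noise $\xi_t=\hat g_t-g_t$ has mean zero even after conditioning on the test. Summing over the kept steps of epoch $e$ gives $nh_e=\sum\hat g_t-\sum\xi_t$. We bound the expected norm of the first sum by telescoping Eqs. 14 and 15, and that of the second by telescoping Eq. 14. The result is

$$n\,\mathbb E\|h_e\|_\infty\le\frac{2\ell}\eta+\mathbb E\sum_{t\text{ in epoch }e}\Big(2\langle q_t,|g_t|\rangle+4\eta\|\tilde g_t-g_t\|_\infty^2+\eta\|\xi_t\|_\infty^2\Big).$$

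Average over epochs and apply Eqs. 11 and 12:

$$\frac1E\sum_e\mathbb E\|h_e\|_\infty\le\frac{2\ell}{\eta n}+\frac\Delta{32}+\frac{5\eta\Delta}{En^2}\le41\ell\sqrt{\frac{\Delta}{En^3}}+\frac\Delta{32}.$$

Eq. 1 gives $\Delta(En)^3\ge400^3\ell^4$. It also gives $E\ge200\ell$, because $n\le2\Delta^{-1/3}$. Dividing the last bound by $G$ shows that the expected fraction of epochs that are not accepted is at most

$$\frac{328\,\ell^2}{\sqrt{\Delta(En)^3}}+\frac{\ell}{4E}\le\frac{328}{8000}+\frac1{800}<\frac1{16}.\tag{16}$$

Eqs. 13 and 16 imply $\mathbb E(E-Z)\le E/8$. Hence $Z\ge E/2$ with probability at least $3/4$.

### A.4 Slow Scores Certify Progress

Let $\gamma$ be the error at the end of the attempt. The mask only grows, so Eq. 9 gives $\gamma\le-\langle g_t,w^\star\rangle$ at every step. It follows that $\alpha_e\gamma\le\langle|h_e|,|w^\star|\rangle$. Summing over accepted epochs gives

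$$Z\gamma\le\langle s,|w^\star|\rangle\le\|s\|_\infty.$$

Thus Eq. 4 always implies $\gamma\le\Delta/2$.

Let $\pi^{(e)}$ be the slow distribution in epoch $e$, and put $Y=\sum_e\langle\pi^{(e)},|h_e|\rangle$. In an accepted epoch $|h_e|\le G$ coordinatewise, so $G\ln\sum_j\exp(s_j/G)$ increases by at most $2\langle\pi^{(e)},|h_e|\rangle$. Therefore $\|s\|_\infty\le G\ell+2Y$.

By Eqs. 3 and 12, $\mathbb EY\le E\Delta/64$. So $Y\le E\Delta/16$ with probability at least $3/4$. With probability at least $1/2$, this event and $Z\ge E/2$ both occur, and then

$$\|s\|_\infty\le\frac{E\Delta}8+\frac{E\Delta}8\le\frac{Z\Delta}2.$$

Each attempt therefore succeeds with conditional probability at least $1/2$. A failed attempt does not increase the error.

### A.5 Counting Resources

An epoch uses at most $2\lceil N/m\rceil+n\lceil2b/m\rceil$ rounds. Since $n^3\le8N$, this is $O(n+\ell N/m)$. From Eq. 1,

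$$En=O(\ell^{4/3}\Delta^{-1/3}),\qquad E=O\big(\ell^{4/3}(1+(N\Delta)^{-1/3})\big).$$

An attempt therefore uses

$$O\Big(\ell^{4/3}\Delta^{-1/3}+\ell^{7/3}\,\frac{N+N^{2/3}\Delta^{-1/3}}m\Big)$$

rounds. In expectation it adds at most $(\theta+1)En=O(\Delta^{-1}+\ell^{4/3}\Delta^{-1/3})$ components.

Each value of $\Delta$ needs at most two attempts in expectation. Summing over the values $\Delta=1/2,1/4,\dots$ that exceed $1/\kappa$ proves Eq. 5. The expected number of components is $O(\kappa+\ell^{4/3}\kappa^{1/3})=O(\kappa+\ell^2)$. □

## B APPENDIX: PROOF OF THEOREM 2

Rescaling weights and losses preserves least squares and $\kappa$, so each construction may use its own $L$ and $R$. We draw instances at random and fix the learner's random seed. The probability bounds hold for every seed, and hence for randomized learners.

### B.1 One Informative Client

Choose $i^\star\in[N]$ and $j^\star\in[d]$ uniformly and independently. Let

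$$F_{i^\star}(w)=\tfrac12\|w-Ne_{j^\star}\|_2^2,\qquad F_i(w)=\tfrac12\|w\|_2^2+\tfrac12N^2\quad(i\ne i^\star).$$

These are least-squares losses with $L=1$. Their average is $\frac12\|w-e_{j^\star}\|_2^2$ plus a constant. Thus $R=1$, and an output that omits $j^\star$ has error at least $1/2>\varepsilon$.

Consider the reference run in which every client has the second loss. The true run is identical unless the reference run calls $i^\star$ or activates $j^\star$. A learner limited to $N/4$ calls therefore succeeds with probability at most $1/4+K/d<1/2$. So more than $N/4$ calls, and at least one round, are necessary.

### B.2 A Chain Hidden by Client Heterogeneity

The main instance builds on the quadratic chain of Nesterov (2004). Hiding each link so that it takes many queries to find follows Carmon et al. (2021). Here the links are hidden by decoys that cancel across clients.

Assume $\kappa\ge209N$, and set

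$$H=\Big\lfloor\Big(\frac\kappa{209N}\Big)^{1/3}\Big\rfloor,\qquad M=400N^2,\qquad Q=\lceil K^2\kappa^8\rceil,\qquad\beta^2=\frac{\ln Q}{2N}.$$

Since $N\le NH\le\kappa/209$, we have $HM\le\kappa^2/100$. Client $i$ has loss

$$F_i(w)=\tfrac12\big\|A_iw-(\beta/H)e_1\big\|_2^2,\qquad A_i\in\mathbb R^{H\times d}.$$

There are $H$ *layers* of columns. Each layer consists of $M$ *groups* of $Q$ columns, together with $N$ *helper* columns. Each layer column $j$ has a vector $\xi_j\in\mathbb R^N$ whose entries sum to zero.

- For group columns, the $\xi_j$ are independent with distribution $\mathcal N(0,I-\mathbf1\mathbf1^\top/N)$.
- For the $r$th helper of a layer, $\xi_j=e_r-\mathbf1/N$.

If $j$ is in layer $t$, column $j$ of $A_i$ has entry $\xi_{j,i}$ in row $t$ and zero elsewhere. We then choose one *special* column in each group, uniformly and independently. For every client, we add $\beta$ to its entry in row $t$ and, if $t<H$, put $-\beta$ in row $t+1$.

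The layer columns occupy uniformly random distinct positions in $[d]$, the same for all clients. All other columns are zero. The number of layer columns is

$$D=H(MQ+N)\le\frac{K^2\kappa^{10}}{25}\le\frac d{25K}.\tag{17}$$

Let $z_t$ be the sum of the weights on the special columns of layer $t$, and let $z_0=1/H$. Because every $\xi_j$ sums to zero, the cross terms vanish in the average loss:

$$F(w)=\frac{\beta^2}2\sum_{t=1}^H(z_t-z_{t-1})^2+\frac1{2N}\sum_{t=1}^H\Big\|\sum_{j\text{ in layer }t}w_j\xi_j\Big\|_2^2.\tag{18}$$

**Smoothness.** There are at most $Q^2$ Gaussian entries, each with variance at most one. Except with probability $2Q^{-2}<0.01$, all have magnitude at most $\sqrt{8\ln Q}$. Every column of every $A_i$ then has squared norm at most $(\sqrt{8\ln Q}+\beta)^2+\beta^2\le13\ln Q$. This bounds every entry of $A_i^\top A_i$ in magnitude, so Assumption 1 holds with $L=13\ln Q$.

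**A small minimizer.** Give each special column weight $1/(HM)$, so that every $z_t$ equals $1/H$. Let $\nu_t=(HM)^{-1}\sum_j\xi_j$, with the sum over the special columns of layer $t$. Give the $r$th helper of that layer weight $-\nu_{t,r}$. Since $\nu_t$ sums to zero, the helpers cancel it exactly and $F=0$.

The special weights have $\ell_1$ norm one. The helper weights have expected $\ell_1$ norm at most $N/\sqrt M=1/20$. Except with probability $0.05$, Assumption 2 therefore holds with $R=2$.

**Cost of missing the last layer.** If $z_H=0$, then Eq. 18 and Cauchy–Schwarz give

$$F(w)\ge\frac{\beta^2}{2H^3}=\frac{LR^2}{208NH^3}>\frac{LR^2}\kappa.\tag{19}$$

A successful learner must therefore activate a special column of layer $H$.

### B.3 A More Informative Game

We give the learner extra information through a game with stages $t=1,\dots,H$.

- At the start of stage $t$, it learns the positions and grouping of layer $t$, and all columns of earlier layers.
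- It may *open* a position, which reveals that column at all clients. At most $K$ positions may be opened in total.
- A call to client $i$ reveals rows $1,\dots,t$ of $A_i$.
- Stage $t$ ends when a special column of layer $t$ is opened.
- Opening a column of a later layer is a *jump*, and stops the game.

Until a jump or the end of stage $H$, this game can simulate the learner. Open each component when it is first activated, including those in the output. The opened columns determine all ordinary replies and all training on a mask. During stage $t$, these columns and the target vanish outside the first $t$ rows, and so does every residual. The game's call therefore determines $\nabla F_i$ at every point supported on opened columns.

Given the history, the positions of later layers are uniform among the unopened positions outside the revealed layers. By Eq. 17,

$$\Pr(\text{a jump occurs})\le\frac{KD}{d-D-K}<0.05.\tag{20}$$

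### B.4 Each Layer Requires Many Calls

Let $r=\lfloor N/2\rfloor$. Call a stage *fast* if it ends after at most $r$ calls within that stage.

**Lemma 2.** The probability that some stage is fast is at most $0.01$.

*Proof.* Fix a group in layer $t$. Condition on all positions and on the contents of all other groups. The history before stage $t$ does not depend on the contents of this group. We may assume that stage $t$ is reached, since otherwise the group contributes nothing.

Let $P_j$ be the law of the stage when column $j$ is this group's special column. Let $P_0$ be its law when this group has no special column, with the limit of $K$ openings still enforced. Let $O_j$ be the event that $j$ is opened during the stage after at most $r$ calls in it. Then $\sum_jP_0(O_j)\le K$.

Before $j$ is opened, calls reveal nothing of row $t+1$. So $P_j$ and $P_0$ differ only through the row-$t$ entries of column $j$ at the called clients. Under each law, these $N$ entries are exchangeable and independent of the other columns. We can therefore generate them in the order in which clients are first called, even when that order is adaptive.

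It follows that $O_j$ is the same function, under both laws, of the other columns and an independent vector $X\in\mathbb R^r$. With $\Sigma=I_r-\mathbf1\mathbf1^\top/N$, this vector has distribution $\mathcal N(0,\Sigma)$ under $P_0$ and $\mathcal N(\beta\mathbf1,\Sigma)$ under $P_j$. The second moment of the likelihood ratio under the first distribution is

$$\exp(\beta^2\mathbf1^\top\Sigma^{-1}\mathbf1)=\exp\Big(\frac{\beta^2r}{1-r/N}\Big)\le\exp(\beta^2N)=\sqrt Q.$$

This bound also holds when $r=0$. Cauchy–Schwarz gives $P_j(O_j)\le Q^{1/4}\sqrt{P_0(O_j)}$. Averaging over the uniform special column,

$$\frac1Q\sum_jP_j(O_j)\le Q^{1/4}\sqrt{K/Q}\le\kappa^{-2}.$$

A union bound over the $HM\le\kappa^2/100$ groups finishes the proof. □

### B.5 Combining the Bounds

With probability at least $1-0.01-0.05-0.05-0.01=0.88$, the instance satisfies both assumptions, no jump occurs, and no stage is fast. On this event, Eq. 19 shows that success requires completing all $H$ stages. That takes at least

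$$H(\lfloor N/2\rfloor+1)\tag{21}$$

calls. A learner with a smaller call budget therefore fails with probability greater than $1/2$ on some admissible instance.

This proves that $\Omega(N^{2/3}\kappa^{1/3})$ calls are necessary when $\kappa\ge209N$. When $\kappa<209N$, we have $N^{2/3}\kappa^{1/3}<6N$, and Section B.1 gives the same conclusion. Section B.1 also gives $\Omega(N)$ calls in all cases. The worst-case number of calls, and hence $Bm$, is thus $\Omega(N+N^{2/3}\kappa^{1/3})$.

It remains to prove $B=\Omega(\kappa^{1/3})$. For $\kappa<209$, this follows from $B\ge1$. Otherwise, construct the instance of Section B.2 for one client and give identical copies to all $N$ clients. A whole full-feedback round can be simulated in the one-client game by opening all its masks and then making a single call. Eq. 21 with $N=1$ gives $B\ge\lfloor(\kappa/209)^{1/3}\rfloor$.

Adding the two lower bounds on $B$ and adjusting the constant proves Eq. 6. □
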